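# Masks as Random Potentials: A Localization Threshold for Incomplete Multi-View Spectral Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Mask-native spectral clustering builds each view's graph on the samples it observes, averages the graphs, and normalizes by degree. When views are missing completely at random, the masks are expected to average out. We show that degree normalization can instead turn a mask into a random potential that localizes the leading eigenvectors. Consider informative views that separate the classes perfectly, together with one view that gives all pairs the same affinity. This view is harmless when it is complete and when it is absent. At every intermediate missing rate, the outcome depends on the neighbor size $r$. On $d$-dimensional grid classes of $n$ points, the embedding passes from asymptotic orthogonality to the labels to exact recovery at $r=\max\{n^{1-d/4},\log n\}$, up to a factor of at most $\log n$. Both directions follow from general theorems. Localization holds for every dispersive bounded-degree graph on $m$ anchors with bandwidth $o(m^{3/4})$. Recovery holds for vertex-transitive classes whenever one explicit spectral sum is small.

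## 1 Introduction

Incomplete multi-view clustering partitions samples that are observed in only some of several feature representations. SCoGF (Anonymous, 2027) does so without imputation. Each view builds an $r$-nearest-neighbor graph on its observed anchors, the graphs are averaged, and the average is normalized by its degrees. The supporting argument is that random masks rescale the expected graph by a pair-independent factor, which the normalization cancels.

The algorithm, however, normalizes by the *realized* degrees. We ask whether this difference matters in the most favorable case. **Can hiding a random part of a useless view destroy an embedding that is perfect with all of that view and with none of it?**

It can, and a heuristic suggests when. A random walk on the fused graph can jump through the useless view only at anchors where that view is observed. Regions where the view happens to be scarce therefore hold the walk longer. Over a fixed fraction of a class of $n$ anchors, the observed proportion fluctuates by $n^{-1/2}$. Confining an eigenvector to such a region costs about $(r/n)^{2/d}$ in dimension $d$. The two effects balance at $r=n^{1-d/4}$.

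We prove that this exponent is correct. Our contributions are as follows:

- **Exact recovery with a fixed number of views.** For vertex-transitive classes, one spectral sum controls the embedding entrywise (Theorem 5.1). The theorem applies even when the eigengap is polynomially smaller than the local fluctuations of the mask.
- **Collapse without symmetry assumptions.** Every fixed number of leading nontrivial eigenvectors localizes when the informative graph has bandwidth $o(m^{3/4})$ (Theorem 5.2). For sublogarithmic neighborhoods, localization also holds with an actual nearest-neighbor graph of noise (Theorem 5.3).
- **The threshold in every dimension.** On grids the bounds match up to a constant for $d\ge5$, and up to a factor $(\log n)^{d/4}$ for $d\le4$ (Corollary 6.1). The unnormalized average succeeds in regimes where the normalized one collapses (Proposition 4.1).

## 2 Related Work

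**Graph fusion with missing views.** Braun et al. (2021) analyze the zero-filled, unnormalized average of block-model layers. Their bound gives consistency when the number of layers exceeds $\log n$ by a diverging factor. Theorem 5.2 of Anonymous (2027) treats the normalized average and also needs a growing number of views. Neither determines what happens with two views. Chen & Hero (2015) find a phase transition in the strength of added noise edges, whereas ours occurs at every fixed weight of the useless view. Adding a complete graph on all vertices is a standard remedy for localization (Amini et al., 2013; Zhang & Rohe, 2018). We show that adding it on a random subset can cause localization.

**Random potentials.** The heuristic above and the role of dimension four go back to Imry & Ma (1975); see also Aizenman & Wehr (1990) and, for principal eigenvalues, Merkl & Wüthrich (2001). Bal (2008) and Biskup et al. (2016) study homogenization for potentials comparable in size to the spectral gap. For Gaussian white noise, Labbé (2019) constructs the renormalized operator in $d\le3$, Dumaz & Labbé (2020) prove edge localization in $d=1$, and Gabriel & Rosati (2026) study weak coupling in $d=4$. A recent preprint (arXiv:2612.22704) reports an $n^{3/5}$ edge transition for band random graphs. Our potential is Bernoulli and of order one, and our theorems cover general families of graphs without a renormalized expansion.

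**Techniques.** We use the level-set method of Stampacchia (1965), the convex distance inequality of Talagrand (1995), and a continuity argument like those used for local laws (Erdős & Yau, 2017). Sperner-type estimates for Bernoulli potentials are due to Bourgain & Kenig (2005), and ours uses the random chain of Lubell (1966). Theorem 5.3 uses the classical mechanism of obstacle-free clearings (Sznitman, 1998).

## 3 Problem Formulation

**Setup and notation.** There are $m$ anchors and $K\ge2$ classes. The informative views, with whatever masks they have, produce a symmetric nonnegative graph $G_0$ with degrees $\delta_i$. We treat $G_0$ as deterministic and write $P_0=\mathrm{diag}(\delta)^{-1}G_0$. One further view has mask $o\in\{0,1\}^m$ and graph $H$, supported on its $|o|$ observed anchors. For a fixed weight $\alpha>0$, set
$$G=G_0+\alpha H,\qquad W=D^{-1/2}GD^{-1/2},$$
where $D=\mathrm{diag}(D_i)$ holds the degrees of $G$. Uniform fusion of $V$ views corresponds to $\alpha=1/(V-1)$.

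Let $\theta_1\ge\theta_2\ge\cdots$ be the eigenvalues of $W$. Let $u_1,u_2,\dots$ be any corresponding orthonormal eigenvectors with $u_1\propto D^{1/2}\mathbf 1$.

**Useless views.** A *noise graph* is a symmetric nonnegative $H$ with zero diagonal whose law, given $o$, is invariant under permutations of the observed anchors. SCoGF produces one from i.i.d. features independent of everything else, with ties broken at random. The *flat graph* is
$$H=\frac{oo^\top-\mathrm{diag}(o)}{|o|-1}.\tag{1}$$
It is the conditional mean, given $o$, of every such SCoGF graph. With (1), the mask is the only source of randomness. We set $H=0$ on the negligible event $|o|\le1$.

**Collapse.** The embedding *collapses* if, for every fixed $a\ge2$,
$$\|u_a\|_1/\sqrt m\to0\quad\text{in probability.}\tag{2}$$
Then $u_a$ has vanishing overlap with the normalized indicator of every class of linear size. Moreover, deleting its entries of magnitude below $m^{-1/2}$ changes it by $o(1)$ in $\ell_2$ and leaves $o(m)$ nonzero entries.

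## 4 The Fused Operator

For the flat graph, $D_i=\delta_i+\alpha o_i$ and
$$W=A+zz^\top-\mathrm{diag}(z_i^2),\qquad A=D^{-1/2}G_0D^{-1/2},\qquad z=\sqrt{\tfrac{\alpha}{|o|-1}}\,D^{-1/2}o.\tag{3}$$
The edges of the useless view contribute a rank-one term and a diagonal term of order $1/m$. Its degrees change $A$ at every observed anchor. The next statement shows what happens when that change is uniform or absent.

**Proposition 4.1 (Harmless cases).** *Let $G_0$ consist of $K$ disjoint copies of an irreducible symmetric stochastic matrix with spectral gap $\lambda_2$, and let $H$ be flat.*

*(a) If $o=\mathbf 0$, if $o=\mathbf 1$, or if $G$ is replaced by its mean over an i.i.d. mask, then $u_2,\dots,u_K$ are constant on classes.*

*(b) If $|o|\ge cm$ for a constant $c>0$, then eigenvectors $2,\dots,K$ of the unnormalized graph $G$ lie within $O(1/(m\lambda_2))$ of vectors that are constant on classes.*

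## 5 Theoretical Analysis

We establish one recovery theorem and two collapse theorems. Constants may depend on $\alpha,\eta,K,B$ and, on grids, on $d$. All proofs are in Appendix A.

**Assumption 1 (Missingness).** The $o_i$ are independent Bernoulli variables with fixed mean $p=1-\eta\in(0,1)$.

**Assumption 2 (Bounded degrees and dispersion).** For a constant $B$, all $\delta_i$ lie in $[1/B,B]$, and
$$\lim_{t\to\infty}\limsup_{m\to\infty}\ m^{-1}\operatorname{tr}P_0^{2t}=0.$$

Dispersion rules out a linear number of bounded components. It holds, for example, when the largest edge weight tends to zero.

**Assumption 3 (Homogeneous classes).** $G_0$ consists of $K$ disjoint copies of an irreducible symmetric stochastic matrix $P$ on $n=m/K\ge2$ points, whose automorphism group is transitive.

Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ be the eigenvalues of $I-P$, and define
$$\Gamma=\frac1n\Bigg(1+\sum_{k\ge2}\Big(\frac{1-\lambda_k}{\lambda_k}\Big)^2\Bigg),\qquad \varepsilon_n=\sqrt{\Gamma\log n}.$$

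**Theorem 5.1 (Exact recovery).** *Let Assumptions 1 and 3 hold, let $H$ be flat, and put $\beta=\eta+p/(1+\alpha)$. There are $c,C>0$ such that, if $\varepsilon_n\le c$, then with probability at least $1-C/n$,*
$$\max_{i,j}\Big|\,n\beta\sqrt{D_iD_j}\sum_{a=2}^Ku_a(i)u_a(j)-\Big(\mathbf 1\{i,j\text{ in the same class}\}-\frac1K\Big)\Big|\le C\varepsilon_n.\tag{4}$$
*On this event, every optimal $K$-means partition of the normalized rows of $(u_2,\dots,u_K)$ is the class partition.*

**Theorem 5.2 (Collapse below bandwidth $m^{3/4}$).** *Let Assumptions 1 and 2 hold and let $H$ be flat. Suppose the anchors can be ordered so that $(G_0)_{ij}=0$ whenever $|i-j|>b$, where $b=o(m^{3/4})$. Then the embedding collapses.*

The informative weights may be irregular, as learned reconstruction weights are. No fixed choice of $\alpha>0$ avoids the conclusion.

**Theorem 5.3 (Collapse with any noise graph).** *Let Assumptions 1 and 2 hold, and let $H$ be a noise graph whose degrees at observed anchors lie in $[1/B,B]$. Suppose there are at least $\sqrt m$ disjoint nonempty sets $S$ satisfying, uniformly,*
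$$|S|=o(\log m),\qquad \mathrm{cut}_{G_0}(S,S^c)=o(|S|).$$
*Then the embedding collapses. Moreover, with probability tending to one, every $K$-way partition of $G$ whose normalized cut is within a fixed factor of the optimum has a part with $m-o(m)$ anchors.*

The degree condition holds for the SCoGF graph of a continuous noise view when $r$ and the feature dimension are fixed. Each point is then a neighbor of boundedly many others.

## 6 Thresholds on Grid Classes

Let each class be a periodic grid $(\mathbb Z/L\mathbb Z)^d$, so that $n=L^d$. Join each anchor to the $r\asymp R^d$ other anchors of its class within distance $R$, where $1\le R\le L/4$, with weight $1/r$. These are SCoGF's simplex weights when differences are taken modulo the period. Indeed, uniform weights reconstruct the center exactly and also minimize the ridge penalty.

**Corollary 6.1 (Critical dimension four).** *Under Assumption 1, with $H$ flat and $n\to\infty$, the following holds.*

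| Dimension | The embedding collapses if | Recovery is exact with probability $1-O(1/n)$ if |
|---|---|---|
| $d=1,2,3$ | $r=o(n^{1-d/4})$ | $r\ge Cn^{1-d/4}(\log n)^{d/4}$ |
| $d=4$ | $r=o(\log n)$ | $r\ge C\log^2n$ |
| $d\ge5$ | $r=o(\log n)$ | $r\ge C\log n$ |

At $\eta\in\{0,1\}$, the $2d$ nearest neighbors suffice. At every other missing rate, curves need about $n^{3/4}$ neighbors, surfaces $n^{1/2}$, and solids $n^{1/4}$. The case $d=1$ shows that the exponent in Theorem 5.2 is optimal.

Here $m\lambda_2\gtrsim n^{1-2/d}r^{2/d}$. By Proposition 4.1(b), the unnormalized embedding is therefore consistent for every $r$ when $d\ge3$, for $r\to\infty$ when $d=2$, and for $r/\sqrt n\to\infty$ when $d=1$. In each dimension there is a range of $r$ in which normalization alone causes the collapse.

## 7 Conclusion

With a fixed number of views, the expected graph does not determine whether mask-native spectral fusion succeeds. A useless view that is missing completely at random can localize the leading eigenvectors through the degrees. On grids, the neighbor size needed to prevent this is polynomial below dimension four and logarithmic above it. Appendix B discusses limitations.

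## References

M. Aizenman and J. Wehr. Rounding effects of quenched randomness on first-order phase transitions. *Comm. Math. Phys.*, 130, 1990.

A. Amini, A. Chen, P. Bickel, and E. Levina. Pseudo-likelihood methods for community detection in large sparse networks. *Ann. Statist.*, 41, 2013.

Anonymous. SCoGF: Spectral consensus graph fusion for scalable incomplete multi-view clustering. Submitted to ICLR, 2027.

G. Bal. Central limits and homogenization in random media. *Multiscale Model. Simul.*, 7, 2008.

M. Biskup, R. Fukushima, and W. König. Eigenvalue fluctuations for lattice Anderson Hamiltonians. *SIAM J. Math. Anal.*, 48, 2016.

J. Bourgain and C. Kenig. On localization in the continuous Anderson–Bernoulli model in higher dimension. *Invent. Math.*, 161, 2005.

G. Braun, H. Tyagi, and C. Biernacki. Clustering multilayer graphs with missing nodes. In *AISTATS*, 2021.

P.-Y. Chen and A. Hero. Phase transitions in spectral community detection. *IEEE Trans. Signal Process.*, 63, 2015.

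L. Dumaz and C. Labbé. Localization of the continuous Anderson Hamiltonian in 1-D. *Probab. Theory Related Fields*, 176, 2020.

L. Erdős and H.-T. Yau. *A Dynamical Approach to Random Matrix Theory*. AMS, 2017.

S. Gabriel and T. Rosati. Fluctuations in the weakly coupled 4D Anderson Hamiltonian. arXiv:2602.22509, 2026.

Y. Imry and S.-K. Ma. Random-field instability of the ordered state of continuous symmetry. *Phys. Rev. Lett.*, 35, 1975.

C. Labbé. The continuous Anderson Hamiltonian in $d\le3$. *J. Funct. Anal.*, 277, 2019.

D. Lubell. A short proof of Sperner's lemma. *J. Combin. Theory*, 1, 1966.

F. Merkl and M. Wüthrich. Phase transition of the principal Dirichlet eigenvalue in a scaled Poissonian potential. *Probab. Theory Related Fields*, 119, 2001.

G. Stampacchia. Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus. *Ann. Inst. Fourier*, 15, 1965.

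A.-S. Sznitman. *Brownian Motion, Obstacles and Random Media*. Springer, 1998.

M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 81, 1995.

Y. Zhang and K. Rohe. Understanding regularized spectral clustering via graph conductance. In *NeurIPS*, 2018.

An $n^{3/5}$ localization-delocalization transition at the upper spectral edge of band random graphs. arXiv:2612.22704, 2026.

## A Proofs

### A.1 Notation and a concentration inequality

Products and quotients of vectors are entrywise, and $\|\cdot\|$ is the Euclidean norm. For a symmetric nonnegative matrix $Q$, put $\mathcal E_Q(f)=\frac12\sum_{x,y}Q_{xy}(f_x-f_y)^2$. Positive constants $c,C$ may change from line to line.

By Hoeffding's inequality, $|o|\ge pm/2$ outside an event of probability $O(m^{-2})$. Under Assumption 3, each class likewise has $pn+O(\sqrt{n\log n})$ observed anchors. We discard these exceptional events in the proofs of the theorems.

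For a product measure on $\{0,1\}^n$, Talagrand (1995, Theorem 4.1.1) gives $\mathbb P(\mathcal A)\,\mathbb P(d_T(o,\mathcal A)\ge t)\le e^{-t^2/4}$, where
$$d_T(o,\mathcal A)=\sup_{b\ge0,\ \|b\|\le1}\ \inf_{o'\in\mathcal A}\ \sum_yb_y|o_y-o'_y|.$$
We use the following consequence. Let $\mathbb P(\Omega)\ge1/2$, and let $M$ be a median of $F$ conditional on $\Omega$. Suppose each $o\in\Omega$ has a vector $b\ge0$ with $\|b\|\le\sigma$ such that $|F(o)-F(o')|\le\sum_yb_y|o_y-o'_y|$ for all $o'\in\Omega$. Taking $\mathcal A=\Omega\cap\{F\le M\}$ and then $\mathcal A=\Omega\cap\{F\ge M\}$ gives
$$\mathbb P(\Omega,\ |F-M|\ge t)\le8e^{-t^2/(4\sigma^2)}.\tag{5}$$

### A.2 Auxiliary results

In this subsection $P$ is as in Assumption 3 and $\varepsilon_n$ is at most a small constant. In particular, $\Gamma\le1/8$.

**Lemma A.1 (Smoothed Poisson estimate).** *Let $c_{xy}=c_{yx}\ge\kappa P_{xy}$ with $\kappa>0$, and put $(\mathcal Lw)_x=\sum_yc_{xy}(w_x-w_y)$. If $t$ is a median of the entries of $w$, then*
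$$\big\|P|w-t|\big\|_\infty\le C\kappa^{-1}\sqrt\Gamma\,\|\mathcal Lw\|.$$

*Proof.* Transitivity and the definition of $\Gamma$ give
$$\sum_yP_{xy}^2=\frac1n\sum_k(1-\lambda_k)^2\le4\Gamma,\qquad \#\{k:\lambda_k\le\tfrac12\}\le n\Gamma,\qquad\sum_{k=2}^{q+1}\lambda_k^{-2}\le2q+2n\Gamma.\tag{6}$$
Let $J$ be the least integer with $2^J\ge n\Gamma$, so that $2^J\le2n\Gamma\le n/4$. For $0\le j\le J$, put $\nu_j=n2^{-j-1}$ and $\ell_j=\lambda_{2^j+1}$. By (6), $\ell_J>1/2$. Write $f=\mathcal Lw$.

The projector of $I-P$ onto eigenvalues strictly below $\ell_j$ has rank at most $2^j$. By transitivity its diagonal is constant, so its compression to at most $\nu_j$ points has trace at most $1/2$. Hence $\mathcal E_P(\varphi)\ge\ell_j\|\varphi\|^2/2$ whenever $\varphi$ is supported on at most $\nu_j$ points. If $\varphi$ is also a nondecreasing 1-Lipschitz function of $w$, then
$$\tfrac12\kappa\ell_j\|\varphi\|^2\le\tfrac12\sum_{x,y}c_{xy}(w_x-w_y)(\varphi_x-\varphi_y)=\langle f,\varphi\rangle.\tag{7}$$

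Put $t_0=t$, and for $j\ge1$ let $t_j$ be the $\lceil\nu_j\rceil$-th largest entry of $w$. The $t_j$ are nondecreasing, and $S_j=\{w>t_j\}$ has at most $\nu_j$ points. For $j<J$, apply (7) to $\varphi=\min\{(w-t_j)_+,\,t_{j+1}-t_j\}$, which equals $t_{j+1}-t_j$ on at least $\nu_j/2$ points. This gives
$$t_{j+1}-t_j\le\frac{4\langle|f|,\mathbf 1_{S_j}\rangle}{\kappa\ell_j\nu_j}.$$
The Gram matrix of the vectors $\mathbf 1_{S_j}/\sqrt{\nu_j}$ has entries at most $2^{-|i-j|/2}$, so its norm is bounded. Using also the monotonicity of $\lambda_k$ and (6),
$$\Big\|\sum_{j<J}\frac{\mathbf 1_{S_j}}{\ell_j\nu_j}\Big\|^2\le C\sum_{j<J}\frac1{\ell_j^2\nu_j}\le\frac Cn\sum_{k=2}^{2^J+1}\lambda_k^{-2}\le C\Gamma.$$
Thus $t_J-t\le C\sqrt\Gamma\|f\|/\kappa$.

Finally, (7) with $j=J$ gives $\|(w-t_J)_+\|\le4\|f\|/\kappa$. By (6), $P(w-t_J)_+\le8\sqrt\Gamma\|f\|/\kappa$ entrywise. This bounds $P(w-t)_+$, and the same argument applies to $-w$ and $-t$. ∎

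For $D\in[1,1+\alpha]^n$, let $\psi>0$ and $\mu$ be the Perron solution of $P\psi=\mu D\psi$. Put $g=P\psi$, scaled so that $\min g=1$, and define
$$F_x(D)=\log g_x-\frac1n\sum_y\log g_y,\qquad\omega(D)=\max_xF_x-\min_xF_x=\log\max g.$$
Call $D$ *regular* if $\omega(D)\le1$. Summing the eigenvalue equation shows that $1/(1+\alpha)\le\mu\le1$. For regular $D$, the entries of $\psi=g/(\mu D)$ therefore lie in $[c,C]$.

We apply Lemma A.1 with $c_{xy}=P_{xy}\psi_x\psi_y$. For this choice and every vector $f$,
$$\mathcal L(f/\psi)=f\,P\psi-\psi\,Pf.\tag{8}$$

**Lemma A.2 (Two-point stability).** *For every regular $D$ and every $x$, there is $b\ge0$ with $\|b\|\le C\sqrt\Gamma$ such that, for all regular $D'$,*
$$|F_x(D)-F_x(D')|\le\sum_yb_y|D_y-D'_y|,\qquad|\mu-\mu'|\le\frac Cn\|D-D'\|_1.$$

*Proof.* Put $w=\psi'/\psi$. By (8),
$$\mathcal Lw=(\mu-\mu')D\psi\psi'+\mu'(D-D')\psi\psi'.\tag{9}$$
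The entries of $\mathcal Lw$ sum to zero, which gives the bound on $\mu-\mu'$.

The matrix $Q_{xy}=P_{xy}\psi_y/g_x$ is stochastic and satisfies $Q\le CP$ entrywise. Since $\mathcal L$ has only constants in its kernel, $\mathcal Lv\mapsto(Qv)_x-(Qv)_{x'}$ is a well-defined linear functional. By Lemma A.1, it is represented by a vector $a^{x,x'}$ of norm at most $C\sqrt\Gamma$. This vector does not depend on $D'$. By (9),
$$|(Qw)_x-(Qw)_{x'}|\le C\sum_y\Big(|a^{x,x'}_y|+\frac{\|a^{x,x'}\|_1}n\Big)|D_y-D'_y|,$$
and the vector in parentheses has norm at most $2\|a^{x,x'}\|$.

Now $Qw=g'/g\in[1/e,e]$, and $F_x(D')-F_x(D)$ is the average over $x'$ of $\log(Qw)_x-\log(Qw)_{x'}$. Averaging the last display over $x'$ proves the claim. ∎

**Lemma A.3 (Nearly constant ground state).** *Let $D=\mathbf 1+\alpha o$ under Assumption 1. There is a deterministic $\bar\mu$ such that, with probability $1-O(n^{-2})$,*
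$$1\le g\le1+C\varepsilon_n,\qquad|\mu-\bar\mu|\le C\sqrt{\log n/n}.$$

*Proof.* Write $\omega_s=\omega(\mathbf 1+s\alpha o)$ for $s\in[0,1]$. This is continuous in $s$, and $\omega_0=0$.

*Step 1 (symmetry and concentration).* Suppose $\Omega_s=\{\omega_s\le1\}$ has probability at least $1/2$. The automorphisms of $P$ preserve both $\Omega_s$ and the law of $o$. All $F_x$ therefore have the same conditional law on $\Omega_s$, and hence a common median. Lemma A.2, inequality (5) and a union bound over $x$ give, for a large constant $C_1$,
$$\mathbb P(C_1\varepsilon_n<\omega_s\le1)\le n^{-3}.$$

*Step 2 (continuity).* We may assume $C_1\varepsilon_n\le1/4$. If $\omega_s\le1/4$ and $\omega_{s+1/n}>1$, then $\omega_{s'}=1$ for some $s'$ in between. Lemma A.2 gives $|\omega_s-\omega_{s'}|\le C\sqrt{\Gamma/n}\le1/2$, a contradiction. So $\omega_s\le1/4$ implies $\omega_{s+1/n}\le1$.

*Step 3 (induction).* Steps 1 and 2 give $\mathbb P(\omega_{j/n}>C_1\varepsilon_n)\le jn^{-3}$ by induction on $j\le n$. The case $j=n$ is the bound on $g$. Applying (5) to $\mu$ on $\Omega_1$, with $\sigma=C/\sqrt n$, gives the second bound. ∎

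### A.3 Proof of Theorem 5.1

Apply Lemma A.3 to each class, and let $\mu_k$ be the Perron value of class $k$. These are the top eigenvalues of the $K$ blocks of $A$. By (3), rank-one interlacing and Weyl's inequality, each $\theta_a$ with $2\le a\le K$ lies in $[\min_k\mu_k-C/n,\ \max_k\mu_k]$. Hence $\theta_a\ge c$ and $|\theta_a-\mu_k|\le C\sqrt{\log n/n}$ for all $k$.

Fix such an $a$. Put $f=\sqrt nD^{-1/2}u_a$, so that $\|f\|\le\sqrt n$, and put $h=\alpha\langle o,f\rangle/(|o|-1)$. On class $k$, the eigenvalue equation reads
$$Pf+ho-\frac{\alpha\,of}{|o|-1}=\theta_aDf.\tag{10}$$
Let $w=f/\psi$ on this class. By (8),
$$\mathcal Lw=\Big((\mu_k-\theta_a)D-\frac{\alpha o}{|o|-1}\Big)\psi f+h\,o\psi.$$
The first term has norm at most $C\sqrt{\log n}$. The entries of $\mathcal Lw$ sum to zero and $\sum_xo_x\psi_x\ge cn$, so $|h|\le C\sqrt{\log n/n}\le C\varepsilon_n$. It follows that $\|\mathcal Lw\|\le C\sqrt{\log n}$.

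A median $t$ of $w$ is bounded because $\|w\|\le C\sqrt n$. Lemma A.1 gives, entrywise,
$$Pf=P(\psi w)=tg+O(\varepsilon_n)=t+O(\varepsilon_n).$$
Substituting in (10), we obtain bounded numbers $Z_{ak}$ such that
$$\sqrt{nD_i}\,u_a(i)=D_if_i=Z_{ak}+O(\varepsilon_n)\qquad\text{for every }i\text{ in class }k.$$

On each class, the average of $1/D_i$ is $\beta+O(\varepsilon_n)$. Orthonormality of $u_1,\dots,u_K$ therefore yields
$$\beta\sum_kZ_{ak}Z_{a'k}=\mathbf 1\{a=a'\}+O(\varepsilon_n),\qquad\sum_kZ_{ak}=O(\varepsilon_n).$$
So the $K\times K$ matrix with rows $\mathbf 1/\sqrt K$ and $\sqrt\beta Z_{a\cdot}$ has orthonormal rows up to $O(\varepsilon_n)$. The same then holds for its columns, which is (4).

By (4), normalized rows have inner product $1-O(\varepsilon_n)$ within a class and $-1/(K-1)+O(\varepsilon_n)$ across classes. The class partition has $K$-means cost $O(m\varepsilon_n)$. An optimal solution must therefore place a center within $O(\sqrt{\varepsilon_n})$ of each class. This accounts for all $K$ centers, and nearest-center assignment returns the classes. ∎

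### A.4 Proof of Theorem 5.2

Define $A$ by (3), with $D_i=\delta_i+\alpha o_i$, for every mask. It is nonnegative and has operator norm at most one. Let $\Lambda(J)$ be the top eigenvalue of its principal submatrix $A_J$. This depends only on the mask in $J$, and it cannot decrease when an observed anchor is hidden.

**Lemma A.4 (Anti-concentration).** *Fix $\gamma,c_0\in(0,1)$, and let $J\subset[m]$, $s\ge2c_0$ and $0\le\zeta\le c_0$. Let $\mathcal F(J,s)$ be the event that $\Lambda(J)\le s+\zeta$ and that some unit vector $\varphi$ supported on $J$ satisfies*

*(i) $\langle\varphi,A\varphi\rangle\ge s-\zeta$;*

*(ii) $\varphi_i^2\ge\gamma/m$ for at least $\gamma m$ observed anchors $i$.*

*Then $\mathbb P(\mathcal F(J,s))\le C(1+m\zeta)/\sqrt m$, where $C$ depends on $\gamma,c_0$ but not on $s$.*

*Proof.* We may assume $|J|\ge\gamma m$. Take a mask in $\mathcal F=\mathcal F(J,s)$ and a witness $\varphi$, and mark the anchors in (ii). Hide $q$ marked anchors, and let $D'$ be the new degrees. The vector $f=D^{-1/2}\varphi$ satisfies
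$$f^\top G_0f\ge s-\zeta,\qquad f^\top D'f\le1-cq\gamma/m.$$
The new value of $\Lambda(J)$ therefore exceeds $s+\zeta$ when $q=\lceil C(1+m\zeta)\rceil$, and it does so after any further hiding. If this $q$ exceeds $\gamma m$, the lemma is trivial.

Otherwise, start from the full mask on $J$ and hide its anchors in uniformly random order. At the first visit to $\mathcal F$, fix a witness. The remaining anchors are hidden in uniform order, and at least a fraction $\gamma$ of them are marked. The expected time to hide $q$ marked anchors is at most $q/\gamma$, and after that the chain never returns to $\mathcal F$.

Let $\mathcal F_l$ consist of the masks in $\mathcal F$ with $l$ observed anchors. Counting expected visits gives
$$\sum_l|\mathcal F_l|\Big/\binom{|J|}l\le q/\gamma.$$
Every atom of $\mathrm{Bin}(|J|,p)$ is at most $C/\sqrt{|J|}$, which proves the bound. ∎

*Proof of Theorem 5.2.* Fix $a\ge2$ and $\epsilon,\iota>0$, on which constants may now depend. Write $u=u_a$ and $\theta=\theta_a$, and suppose $\|u\|_1\ge\epsilon\sqrt m$. We show that, outside an event of probability $\iota+o(1)$, this forces one of boundedly many events of Lemma A.4.

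*Step 1 (removing the rank-one term).* Choose the sign of $u$ so that $\langle z,u\rangle\ge0$, and put $v=(-u)_+$. By (3), wherever $v_i>0$,
$$(Av)_i\ge-(Au)_i=\theta v_i+\langle z,u\rangle z_i+z_i^2v_i\ge\theta v_i.\tag{11}$$
Since $u\perp D^{1/2}\mathbf 1$ and the degrees are comparable, $\|v\|_1\ge\epsilon_1\sqrt m$ with $\epsilon_1=c\epsilon$.

*Step 2 (two windows with nearly equal eigenvalues).* Split $[m]$ into $M=\lceil48(a+1)/\epsilon_1^2\rceil$ consecutive intervals $I_j$, of sizes between $m/(2M)$ and $2m/M$. Put $\epsilon_2=\epsilon_1/(2M)$, and call $j$ *heavy* if $\sum_{i\in I_j}v_i\ge\epsilon_2\sqrt m$.

Heavy intervals carry $\ell_1$ mass at least $\epsilon_1\sqrt m/2$. By Cauchy–Schwarz there are at least $\epsilon_1^2M/8\ge6(a+1)$ of them. Choose $a+1$ heavy indices that are congruent modulo 6. For large $m$, their windows $J_j=\bigcup_{|l-j|\le2}I_l$ are disjoint and have no $G_0$-edges between them.

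By interlacing, at most $a-1$ of the values $\Lambda(J_j)$ exceed the $a$-th largest eigenvalue of $A$. By (3), that eigenvalue is at most $\theta+C/m$. So two chosen indices $j,j'$ satisfy
$$\Lambda(J_j),\ \Lambda(J_{j'})\le\theta+C/m.$$

Let $\chi$ be a $(2M/m)$-Lipschitz cutoff with values in $[0,1]$, equal to one on $I_j$ and zero outside $I_{j-1}\cup I_j\cup I_{j+1}$. By (11),
$$\langle\chi v,A\chi v\rangle=\sum_i\chi_i^2v_i(Av)_i-\frac12\sum_{i,l}A_{il}(\chi_i-\chi_l)^2v_iv_l\ge\theta\|\chi v\|^2-\frac{2M^2b^2}{m^2}.$$
Heaviness gives $\epsilon_2\le\|\chi v\|\le1$. Thus $\varphi=\chi v/\|\chi v\|$ satisfies $\|\varphi\|_1\ge\epsilon_2\sqrt m$ and $\langle\varphi,A\varphi\rangle\ge\theta-Cb^2/m^2$. The same construction works for $j'$. Consequently $\langle\varphi,A\varphi\rangle$, $\Lambda(J_j)$ and $\Lambda(J_{j'})$ lie in a common interval of deterministic length
$$\zeta=C(b^2/m^2+1/m)=o(m^{-1/2}).$$

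*Step 3 (the witness meets many observed anchors).* Reversibility gives
$$\mathbb E\|P_0^t(o-p\mathbf 1)\|^2\le\|P_0^t\|_F^2\le B^2\operatorname{tr}P_0^{2t}.$$
By Assumption 2 and Markov's inequality, we can fix $t$ so that, for large $m$,
$$\|P_0^to-p\mathbf 1\|\le p\epsilon_2\sqrt m/2\tag{12}$$
with probability at least $1-\iota$. Work on this event.

Put $J=J_j$ and $\Lambda=\Lambda(J)\in[0,1]$. Since $0\preceq\Lambda I-A_J\preceq2I$, Step 2 gives $\|(\Lambda I-A_J)\varphi\|^2\le2\zeta$. For large $m$ we have $tb<m/(2M)$, so $A_J^t\varphi=A^t\varphi$. Hence $\|\Lambda^t\varphi-A^t\varphi\|\le t\sqrt{2\zeta}$.

We have $\varphi\ge0$ and $A\ge cP_0$ entrywise, so (12) gives
$$\langle o,\varphi\rangle\ge\Lambda^t\langle o,\varphi\rangle\ge c^t\langle P_0^to,\varphi\rangle-t\sqrt{2\zeta m}\ge\epsilon_3\sqrt m$$
for a constant $\epsilon_3>0$ and large $m$. Entries below $\epsilon_3/(2\sqrt m)$ contribute at most half of this lower bound. By Cauchy–Schwarz, $\varphi$ satisfies (ii) of Lemma A.4 with $\gamma=\epsilon_3^2/4$.

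*Step 4 (independence).* We have shown that $\mathcal F(J_j,\Lambda(J_{j'}))$ occurs for some pair of disjoint windows. Testing with $D^{1/2}\mathbf 1_{J_{j'}}$ and using $b=o(m)$ shows that $\Lambda(J_{j'})\ge c$ for every mask. For each fixed pair, $\Lambda(J_{j'})$ is independent of the mask in $J_j$. Lemma A.4 and a union bound over pairs give
$$\mathbb P(\|u_a\|_1\ge\epsilon\sqrt m)\le\iota+o(1)+CM^2\,\frac{1+m\zeta}{\sqrt m}=\iota+o(1).$$
Since $\iota$ is arbitrary, (2) follows. ∎

### A.5 Proof of Theorem 5.3

Write $\mathrm{Var}(g)$ for the empirical variance of the entries of $g$.

**Lemma A.5 (Jointly smooth functions).** *Under the assumptions of Theorem 5.3, for every $\epsilon>0$ there is $\tau>0$ such that, with probability tending to one, every $g\in[-1,1]^m$ with $\mathcal E_{G_0}(g)+\mathcal E_H(g)\le\tau m$ has $\mathrm{Var}(g)<\epsilon$.*

*Proof.* First fix $g$ with $\mathrm{Var}(g)\ge\epsilon$. The variable
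$$Y=m^{-1}\sum_{i<j}o_io_j(g_i-g_j)^2$$
has mean at least $p^2\epsilon m$ and bounded differences in $o$. Given $o$, relabel $H$ by a uniform permutation of the observed anchors, which preserves its law. The mean of $\mathcal E_H(g)$ over this permutation is at least $Y/B$, and a transposition changes $\mathcal E_H(g)$ by at most $8B$. Azuma's inequality, applied to the mask and then to the permutation, gives $\tau_1,c_1>0$, depending on $\epsilon$, such that
$$\mathbb P(\mathcal E_H(g)<4\tau_1m)\le2e^{-c_1m}.\tag{13}$$

Choose $\rho\in(0,1)$ with $4\rho\sqrt{2B}\le\sqrt{\tau_1}$. Let $\mathcal V$ be spanned by the eigenvectors of $P_0$ with eigenvalue above $1-1/(4t)$. Its dimension is at most $2\operatorname{tr}P_0^{2t}$. By Assumption 2, we can fix $t$ so that $(3/\rho)^{\dim\mathcal V}\le e^{c_1m/2}$ for large $m$.

Let $\mathcal S$ be the deterministic set of $g\in[-1,1]^m$ with $\mathrm{Var}(g)\ge\epsilon$ and $\mathcal E_{G_0}(g)\le\tau m$. Every $g\in\mathcal S$ satisfies $\mathrm{dist}(g,\mathcal V)^2\le4tB\tau m$. Choose $\tau<\tau_1$ so that this is at most $\rho^2m$.

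Covering the ball of radius $\sqrt m$ in $\mathcal V$ shows that $\mathcal S$ contains a $4\rho\sqrt m$-net with at most $e^{c_1m/2}$ points. By (13), with probability tending to one, $\mathcal E_H\ge4\tau_1m$ on the net. The seminorm $\sqrt{\mathcal E_H}$ is at most $\sqrt{2B}\|\cdot\|$, so $\mathcal E_H\ge\tau_1m>\tau m$ throughout $\mathcal S$. ∎

*Proof of Theorem 5.3.* Each given set is entirely unobserved with probability $\eta^{o(\log m)}=m^{-o(1)}$, independently of the others. With probability tending to one, at least $\max\{a,K\}$ of them are unobserved, and these have conductance $o(1)$ in $G$. The Laplacian Rayleigh quotient of any linear combination of their indicators is at most twice the largest conductance. Hence $1-\theta_a=o(1)$.

Put $f=\sqrt mD^{-1/2}u_a$. Then $\|f\|^2\le Bm$ and $\mathcal E_G(f)=o(m)$. For fixed $T$, let $f^T$ be $f$ truncated to $[-T,T]$. Truncation does not increase energy, so Lemma A.5 gives $\mathrm{Var}(f^T)\to0$ in probability. Also $\|f-f^T\|_1\le Bm/T$.

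If $s$ is the mean of $f^T$, it follows that $\|f-s\mathbf 1\|_1\le Bm/T+o(m)$ in probability. The identity $\sum_iD_if_i=0$ gives $m|s|\le C\|f-s\mathbf 1\|_1$. Hence $\|f\|_1\le Cm/T+o(m)$, and letting $T\to\infty$ proves (2).

Finally, $K-1$ unobserved sets and their joint complement have normalized cut $o(1)$. Each part of a constant-factor optimum therefore has cut $o(m)$. By Lemma A.5 applied to indicators, each part has $o(m)$ or $m-o(m)$ anchors. ∎

### A.6 Proofs of Proposition 4.1 and Corollary 6.1

*Proof of Proposition 4.1.* (a) In each case the graph is $G_0+s(\mathbf 1\mathbf 1^\top-I)$ with $s\ge0$. Its degrees are constant, and its top $K$ eigenvectors span the class-constant vectors.

(b) Put $G'=G_0+\alpha oo^\top/(|o|-1)$, which differs from $G$ by $O(1/m)$ in operator norm. Let $\mathcal Z$ be the $(K-1)$-dimensional space of class-constant vectors orthogonal to $o$. Then $G'$ is the identity on $\mathcal Z$.

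Let $\xi$ be the normalized projection of $o$ onto the class-constant vectors. Then $\langle\xi,o\rangle^2\ge|o|^2/m$, so the top eigenvalue of $G'$ is at least $1+c$. A unit vector orthogonal to $\mathcal Z$ and to $o$ has the form $s\xi+x$, with $x$ orthogonal to the class-constant vectors and $s^2\le(m/|o|)\|x\|^2$. Its Rayleigh quotient is therefore at most $1-c\lambda_2$.

Thus $\mathcal Z$ occupies positions $2,\dots,K$ in the spectrum of $G'$, with gaps at least $c\lambda_2$ on both sides. The Davis–Kahan theorem gives the claim. ∎

*Proof of Corollary 6.1.* The degrees equal one, and $m^{-1}\operatorname{tr}P_0^{2t}=P^{2t}_{xx}\le1/r$. For bounded $R$ and large $L$, this is the return probability of one of finitely many walks on $\mathbb Z^d$, and it tends to zero as $t\to\infty$. Together these facts give Assumption 2.

*Collapse.* Order the anchors by class, and within a class by first coordinate in the order $0,1,-1,2,-2,\dots$. The bandwidth is $O(RL^{d-1})$, which is $o(m^{3/4})$ when $r=o(n^{1-d/4})$. Theorem 5.2 then applies.

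If $r=o(\log n)$, take disjoint cubes of side $\lceil sR\rceil$, where $s\to\infty$ and $s^dr=o(\log n)$. They have conductance $O(1/s)$ and there are more than $\sqrt m$ of them, so Theorem 5.3 applies.

*Recovery.* The eigenvalue of $I-P$ at frequency $\xi\in(2\pi/L)\mathbb Z^d\cap(-\pi,\pi]^d$ is
$$\lambda(\xi)=\frac1r\sum_{0<\|x\|\le R}(1-\cos\langle\xi,x\rangle)\ge c\min\{1,R^2\|\xi\|^2\}.$$
For $R<\sqrt d$, the coordinate vectors give this bound. Otherwise, restrict the sum to the cube of half-width $\lfloor R/\sqrt d\rfloor$. The mean cosine on that cube is a product of normalized Dirichlet kernels, each at most $1-c\min\{1,R^2\xi_j^2\}$ in absolute value.

Since $n^{-1}\sum_\xi(1-\lambda(\xi))^2=1/r$, we obtain
$$\Gamma\le\frac Cr+\frac{CL^4}{nR^4}\sum_{k\in\mathbb Z^d,\ 0<\|k\|\le L/R}\|k\|^{-4}\le C\begin{cases}(n^{1-d/4}/r)^{4/d},&d\le3,\\ (\log n)/r,&d=4,\\ 1/r,&d\ge5.\end{cases}$$
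The stated lower bounds on $r$ make $\Gamma\log n$ sufficiently small, and Theorem 5.1 applies. ∎

## B Limitations and Future Work

The polynomial thresholds are proved for the flat graph (1). For a sparse noise graph we prove only Theorem 5.3, and we do not show that such a graph is harmless when complete. Recovery requires vertex-transitive classes, and a logarithmic gap remains for $d\le4$.

Collapse is a statement about eigenvectors. It rules out subspace guarantees of Davis–Kahan type, but we do not prove that row normalization in exact arithmetic cannot extract information from the very small entries. Theorem 5.1 uses $u_2,\dots,u_K$, whereas SCoGF also retains $u_{K+1}$.

The results are asymptotic in the anchor count and assume that anchors are chosen independently of the mask, as when all samples are anchors. SCoGF's preference for the most-observed samples changes the law of the anchor mask, and it removes the effect when every selected anchor has the useless view.
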